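# Using Transitions between Missing Types to Improve Partial Identification of Prevalence: Sharp Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel surveys often record why an outcome is missing. Jiang and Ding (2018) used these missing types to bound the prevalence of an irreversible infection, and left open what a model for their transitions would add. We answer this question when infection status and missing type jointly follow a Markov chain with unknown, time-varying transition probabilities. For a first-order chain in which some nonrespondents of each type are tested at the adjacent visits, we obtain sharp bounds at interior visits in closed form, together with all testable conditions. We then determine how far the improvement can go, assuming no deaths and positive probabilities for all response types. A model of order $k$ reduces the width of the bounds to at most the order of the incidence if there are $k$ visits on each side of the time of interest. If one side has fewer and the data come from a first-order chain, the corresponding bound of Jiang and Ding remains sharp. For such data, no number of visits reduces the width below the order of the incidence. Finally, if the transitions of a first-order chain do not depend on future infection, the prevalence is at most one half and the incidences are comparable over time, we determine the width up to factors that do not depend on the number of visits. In that model, three visits with one type missing at random identify the middle prevalence exactly when two observable probabilities differ.

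## 1. An introduction to missing types and transition models

When nonresponse depends on the unobserved outcome, a survey determines only a range of values for the prevalence of a disease (Manski, 2003). For HIV, Arpino, De Cao and Peracchi (2014) shortened this range by noting that infection is permanent. Jiang and Ding (2018) shortened it further by separating reasons such as relocation, which may be unrelated to infection, from reasons such as refusal. Their discussion suggested that a model for the transition probabilities of the missing indicator would give narrower bounds, and left this problem open.

Several lines of work restrict the dependence among repeated outcomes and missing indicators. Some fit parametric transition models (Albert, 2000; Cole et al., 2005). Some combine Markov restrictions with sensitivity parameters (Scharfstein et al., 2021). Others obtain identification by excluding a direct dependence of nonresponse on the current outcome (Malinsky, Shpitser and Tchetgen Tchetgen, 2022) or on the other outcomes (Li et al., 2023; Díaz, 2026). Both exclusions are doubtful in HIV surveys, where refusal can depend on current infection and on the result of an earlier test (Reniers and Eaton, 2009).

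Without such exclusions, we face a partly hidden Markov chain. Observationally equivalent chains are known to be related by linear changes of the hidden states (Kienker, 1989; Ito, Amari and Kobayashi, 1992). Conditional independence of the past and the future gives identification under rank conditions and normalizations (Hu and Shum, 2012). Extreme likelihood ratios bound the weights of a mixture (Blanchard, Lee and Scott, 2010; Henry, Kitamura and Salanié, 2014). We borrow all three ideas. They do not by themselves give sharp bounds, because the mixtures at different times must come from one chain. The general method for enforcing this is polynomial programming (Duarte et al., 2024).

We show that, for a first-order chain whose nonrespondents sometimes return and test negative, irreversibility makes the problem linear. This gives sharp bounds and all testable conditions. Our main results concern the limits of the improvement, under positivity and without deaths. We find the number of visits that a Markov model of each order needs, and prove that the width under the first-order model has exactly the order of the incidence. Excluding dependence on future infection can reduce the width further, and we show how the missing types govern this reduction.

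## 2. Missing types that follow a first-order Markov chain

### 2.1. Existing bounds without a transition model

Consider time points $1,\ldots,T$ with $T\ge3$, within a stratum of baseline covariates. Let $Y_s$ indicate infection at time $s$. Let $R_s=1$ if the unit is tested, $R_s=0$ or $-1$ for the two missing types, and $R_s=*$ if the unit is dead. We code $Y_s=1$ for dead units. The observation $O_s$ is $\mathsf P$ for a positive test, $\mathsf N$ for a negative test, and $R_s$ otherwise. The parameter of interest is $\pi_t=\operatorname{pr}(Y_t=1\mid R_t\ne *)$.

The first two assumptions are those of Jiang and Ding (2018). We impose the first on a set $\mathcal T$ of time points, which may be empty.

**Assumption 1.** $\operatorname{pr}(Y_s=1\mid R_s=0)=\pi_s$ for all $s\in\mathcal T$.

**Assumption 2.** $Y_1\le\cdots\le Y_T$.

A law of the full data is *compatible* if it satisfies the assumptions in force and reproduces the observed distribution. The sharp bounds are the infimum and supremum of $\pi_t$ over compatible laws.

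Let $\mathcal P_t$ be the event of a positive test at or before $t$, and $\mathcal N_t$ the event of a negative test at or after $t$. For $\mathcal T=\{t\}$, Theorem 2 of Jiang and Ding (2018) gives the sharp bounds

$$
\mathrm{LB}^{\rm JD}_t=\max_G\operatorname{pr}(\mathcal P_t\mid G),\qquad
\mathrm{UB}^{\rm JD}_t=\min_G\{1-\operatorname{pr}(\mathcal N_t\mid G)\},\tag{2.1}
$$

where $G$ ranges over the two groups $\{R_t=0\}$ and $\{R_t=\pm1\}$.

### 2.2. Using transitions to sharpen the bounds

**Assumption 3($k$).** The sequence $(Y_s,R_s)$ is a Markov chain of order $k$.

The transition probabilities are unknown and may change over time. Even for $k=1$, the missing type may depend on the current status, the previous status and the previous type, and the risk of infection may depend on the previous type.

We say that the missing types are *anchored* if

$$
\operatorname{pr}(O_{s-1}=\mathsf P,R_s=r)>0\quad\text{and}\quad \operatorname{pr}(R_s=r,O_{s+1}=\mathsf N)>0
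$$

for $r=0,-1$ and $2\le s\le T-1$. Write $O_{<t}$ and $O_{>t}$ for the observations before and after $t$, and define

$$
\underline\theta_r=1-\min_h\frac{\operatorname{pr}(O_{<t}=h\mid R_t=r)}{\operatorname{pr}(O_{<t}=h\mid R_t=r,O_{t+1}=\mathsf N)},\qquad
\overline\theta_r=\min_f\frac{\operatorname{pr}(O_{>t}=f\mid R_t=r)}{\operatorname{pr}(O_{>t}=f\mid R_t=r,O_{t-1}=\mathsf P)},
$$

with minima over the terms that have positive denominators. Let

$$
\phi(\theta)=\frac{\operatorname{pr}(O_t=\mathsf P)+\theta\operatorname{pr}(R_t=-1)}{\operatorname{pr}(R_t=\pm1)}.
$$

**Theorem 1.** *Let $2\le t\le T-1$ and $\mathcal T=\{t\}$, and suppose that the missing types are anchored. Under Assumptions 1, 2 and 3(1), the compatible values of $\pi_t$ are exactly those satisfying*

$$
\max\{\underline\theta_0,\phi(\underline\theta_{-1})\}\le\pi_t\le\min\{\overline\theta_0,\phi(\overline\theta_{-1})\}.
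$$

In (2.1), an earlier positive test reveals the status of the tested unit only. In Theorem 1, such units also reveal the later behavior of all infected nonrespondents of the same type. Comparing this behavior with that of the whole type limits the fraction that can be infected. Later negative tests play the same role for the uninfected.

### 2.3. Testable conditions and the set of all compatible laws

We next describe all compatible laws, allowing a richer state. Let $W_s$ be any observed variable with finitely many values that determines $O_s$. For example, it may include time-varying covariates or the most recent test result. The observed data are $(W_1,\ldots,W_T)$, and we assume that $(Y_s,W_s)$ is a first-order Markov chain. The choice $W_s=O_s$ gives Assumption 3(1).

Let $p_s(w)$ and $p_s(w,w')$ be the distributions of $W_s$ and $(W_s,W_{s+1})$, and discard states of probability zero. A state $w$ at time $s$ is *closed* if almost every unit in it is dead or belongs to $\mathcal P_s$, and *open* otherwise. The *return condition* requires $\operatorname{pr}(W_s=w,\mathcal N_s)>0$ for every open state with $2\le s\le T-1$. Anchoring implies it when $W_s=O_s$.

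Let $H_s=(W_1,\ldots,W_s)$, and let $h$ denote a value of $H_s$ ending in $w$. For $2\le s\le T-1$ and open $w$, define

$$
U_s(h)=\operatorname{pr}(H_s=h\mid W_s=w,\mathcal N_s),\qquad
u_{s-1}(\cdot\mid w)=\operatorname{pr}(W_{s-1}=\cdot\mid W_s=w,\mathcal N_s).
$$

Set both to zero for closed $w$, and set $U_1\equiv1$. Let $D_s(h)=\operatorname{pr}(H_s=h)-p_s(w)U_s(h)$. Consider the following conditions on the observed distribution, for all $h$ and $w'$:

$$
U_{s+1}(h,w')=U_s(h)u_s(w\mid w')\qquad(s\le T-2),\tag{2.2}
$$

$$
\operatorname{pr}\{H_{s+1}=(h,w')\}=U_s(h)p_s(w,w')+D_s(h)v_s(w'\mid w)\qquad(s\le T-1),\tag{2.3}
$$

for some numbers $v_s(w'\mid w)$. Call $w$ *informative* at time $s$ if $D_s(h)\neq0$ for some $h$ ending in $w$. In that case (2.3) determines $v_s(\cdot\mid w)$.

The unknowns are

$$
\begin{aligned}
x_s(w)&=\operatorname{pr}(W_s=w,Y_s=0),\\
a_s(w,w')&=\operatorname{pr}(W_s=w,W_{s+1}=w',Y_{s+1}=0),\\
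b_s(w,w')&=\operatorname{pr}(W_s=w,W_{s+1}=w',Y_s=1).
\end{aligned}
$$

Put $y_s(w)=p_s(w)-x_s(w)$ and $n_s(w,w')=p_s(w,w')-a_s(w,w')-b_s(w,w')$. Thus $n_s$ is the mass whose outcome changes between $s$ and $s+1$. Consider the linear system

$$
\begin{aligned}
&a_s,b_s,n_s\ge0,\qquad \textstyle\sum_w a_s(w,w')=x_{s+1}(w'),\qquad \sum_{w'}b_s(w,w')=y_s(w);&&\text{(L1)}\\
&x_s(w)=0\text{ for closed }w,\qquad y_s(w)=0\text{ if }w\text{ has }O_s=\mathsf N;&&\text{(L2)}\\
&a_s(w,w')=u_s(w\mid w')x_{s+1}(w')\text{ for }s\le T-2;&&\text{(L3)}\\
&b_s(w,w')=v_s(w'\mid w)y_s(w)\text{ for informative }w.&&\text{(L4)}
\end{aligned}
$$

**Theorem 2.** *Suppose that the observed distribution satisfies the return condition. It arises from a first-order Markov chain $(Y_s,W_s)$ satisfying Assumption 2 if and only if (2.2) and (2.3) hold and (L1)–(L4) has a solution. In that case, the compatible laws correspond one-to-one to the solutions.*

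Assumption 1 adds one linear equation in $x_s$ for each $s\in\mathcal T$. Hence, for any $\mathcal T$, a linear program gives the sharp bounds of a prevalence or of a change in prevalence. For a fixed state space it has $O(T)$ variables and constraints.

Missing types can help here even if none is missing at random. Suppose that $W_s$ consists of $O_s$ and the most recent test result. With a binary missing indicator, all living units that have never been tested share one history, so their state is not informative. With several types, this state is informative as soon as the chance of a later negative test varies across their histories.

## 3. Limits of Markov models of any order

From now on $W_s=O_s$. Let $\iota_s=\pi_s-\pi_{s-1}$ be the incidence, with $\pi_0=0$.

**Condition P.** There are no deaths, $\pi_1>0$, $\pi_T<1$, and for some $\eta>0$,

$$
\operatorname{pr}\{R_s=r\mid Y_1,\ldots,Y_T,(R_j)_{j\ne s}\}\ge\eta\qquad(1\le s\le T;\ r=1,0,-1).
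$$

Condition P describes the law that generates the data. The analyst does not know $\eta$, and we do not impose the condition on other compatible laws. It implies that the missing types are anchored.

### 3.1. The number of time points needed for an improvement

Let $\mathrm{LB}^{(k)}_t$ and $\mathrm{UB}^{(k)}_t$ be the sharp bounds under Assumptions 1, 2 and 3($k$).

**Theorem 3.** *Suppose that the true law satisfies Assumptions 1, 2 and 3($k$) and Condition P, and let $2\le t\le T-1$.*

*(a) For any $\mathcal T$,*

$$
\mathrm{UB}^{(k)}_t\le\pi_t+\frac{\pi_{t+k}-\pi_t}{\eta}\ \text{ if }t+k\le T,\qquad
\mathrm{LB}^{(k)}_t\ge\pi_t-\frac{\pi_t-\pi_{t-k}}{\eta}\ \text{ if }t-k\ge1.
$$

*(b) If $\mathcal T=\{t\}$ and the true law is a first-order chain, then*

$$
\mathrm{UB}^{(k)}_t=\mathrm{UB}^{\rm JD}_t\ \text{ if }t+k>T,\qquad
\mathrm{LB}^{(k)}_t=\mathrm{LB}^{\rm JD}_t\ \text{ if }t-k<1.
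$$

Counting the units that are missing throughout the relevant period shows that

$$
\mathrm{UB}^{\rm JD}_t-\pi_t\ge(1-\pi_t)\eta^{T-t+1},\qquad \pi_t-\mathrm{LB}^{\rm JD}_t\ge\pi_t\eta^t.
$$

These gaps persist when new infections become rare, whereas those in part (a) vanish. Therefore, $k$ time points on each side of $t$ are necessary and sufficient for the order-$k$ model to guarantee a width that vanishes with the incidence. With one time point fewer, the model can leave a bound in (2.1) entirely unchanged.

### 3.2. A lower bound on the width with any number of time points

**Theorem 4.** *Suppose that the true law satisfies Assumptions 1, 2 and 3(1) and Condition P. For any $\mathcal T$, any $k\ge1$ and $2\le t\le T-1$, every value in*

$$
[\pi_t-\eta^2\iota_t,\ \pi_t+\eta^2\iota_{t+1}]
$$

*is compatible under Assumptions 1, 2 and 3($k$). In particular,*

$$
\eta^2(\pi_{t+1}-\pi_{t-1})\le \mathrm{UB}^{(1)}_t-\mathrm{LB}^{(1)}_t\le\eta^{-1}(\pi_{t+1}-\pi_{t-1}).
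$$

The lower bound holds even if Assumption 1 is imposed at every time point and the panel is arbitrarily long. The remaining ambiguity is whether a nonrespondent became infected just before the missed visit or just after it.

Theorem 4 also limits inference. A confidence set with coverage at least $1-\alpha$ throughout the model must cover each of these values with that probability. By Fubini's theorem, its expected length under the true law is at least $(1-\alpha)\eta^2(\pi_{t+1}-\pi_{t-1})$ for every sample size.

## 4. Transitions that do not depend on future outcomes

### 4.1. The order of the width

Assumption 3(1) allows the missing type of an uninfected unit to predict later infection. We now exclude this possibility.

**Assumption 4.** For $s<T$, $Y_{s+1}$ is independent of $R_s$ given $Y_s=0$.

Under Assumptions 2, 3(1) and 4, the joint law factorizes as

$$
\operatorname{pr}(Y_1,\ldots,Y_T)\operatorname{pr}(R_1\mid Y_1)\prod_{s=2}^T\operatorname{pr}(R_s\mid R_{s-1},Y_{s-1},Y_s).\tag{4.1}
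$$

This is a selection model that restricts only the transitions of the missing indicator.

Let $m=T-1$, and let $A_s(r,r')=\operatorname{pr}(R_{s+1}=r'\mid R_s=r,Y_{s+1}=0)$ be the true transition matrix among the uninfected. For $s\le m$, put $B_s=A_s\cdots A_{m-1}$, with $B_m$ the identity. By (4.1), $B_s(r,\cdot)$ is the law of $R_m$ given $R_s=r$ and $Y_m=0$. Let $\mu$ be the law of $R_m$ given $Y_m=0$, and define

$$
d_{s,r}=B_s(r,\cdot)-\mu,\qquad
\Delta_t=\min_{\xi}\Big\|d_{t,1}-\sum_{s\in\mathcal T,\,s\le m}\xi_s d_{s,0}\Big\|_1,
$$

where the minimum is over real coefficients $\xi_s$. The vector $d_{t,1}$ measures how being tested at time $t$ predicts later response. The number $\Delta_t$ is the part of this vector that the types missing at random cannot reproduce.

**Theorem 5.** *Suppose that the true law satisfies Assumptions 1, 2, 3(1) and 4 and Condition P, with $\pi_T\le1/2$. For any $\mathcal T$ and $1\le t\le T-1$, the width $\omega_t$ of the sharp bounds of $\pi_t$ under these four assumptions satisfies*

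$$
\frac{\eta^2}{8}\,\Delta_t\min_{1\le s\le T}\iota_s\ \le\ \omega_t\ \le\ \frac{4}{\eta^3}\,\Delta_t\max(\iota_{T-1},\iota_T).
$$

*Moreover, $\Delta_t\le2(1-3\eta)^{T-1-t}$.*

When the incidences are all comparable to $\iota$, the width has order $\iota\Delta_t$, with constants that do not depend on $T$. In contrast to Theorem 4, the ratio of the width to the incidence now decreases at least geometrically in the number of later time points.

The width need not reach zero. If $\mathcal T$ is empty and the $A_s$ are nonsingular, then $\Delta_t>0$ for every $T$. The next example shows that this can also happen with Assumption 1 at every time point.

**Example 1.** Let $(R_s)$ be independent of $(Y_s)$ and stationary with a positive distribution $\mu$. At each step, it keeps its value with probability $\rho\in(0,1)$ and is otherwise redrawn from $\mu$. Let $\iota_s=\iota\in(0,1/(2T)]$ and $\mathcal T=\{1,\ldots,T\}$. Condition P holds with $\eta=\{(1-\rho)\min_r\mu(r)\}^2$. Writing $e_r$ for the unit vectors, we have $d_{s,r}=\rho^{m-s}(e_r-\mu)$. Formula (S.7) below gives

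$$
\Delta_t=\frac{2\mu(-1)}{\mu(1)+\mu(-1)}\,\rho^{T-1-t}.
$$

Thus the width has exact order $\iota\rho^{T-1-t}$, and no finite panel identifies $\pi_t$.

### 4.2. Point identification with three time points

The vectors $d_{s,r}$ lie in a plane, because their three entries sum to zero. Hence $\Delta_t=0$ as soon as two of the vectors $d_{s,0}$ with $s\in\mathcal T$ are linearly independent. With three time points, as in the Malawi study of Jiang and Ding (2018), this has a simple observable form. Let

$$
\gamma_s=\operatorname{pr}(R_s=0),\qquad q_r=\operatorname{pr}(R_1=0\mid R_2=r,O_3=\mathsf N).
$$

**Corollary 1.** *Under the conditions of Theorem 5, let $T=3$, $\{1,2\}\subseteq\mathcal T$ and $\iota_2,\iota_3>0$. Then $\pi_2$ is point identified if and only if $q_1\neq q_{-1}$, in which case*

$$
\pi_2=1-\frac{(q_1-q_{-1})\operatorname{pr}(O_2=\mathsf N)}{\gamma_1-\gamma_2q_0-(1-\gamma_2)q_{-1}}.
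$$

Here absence at the first visit acts as an instrumental variable for refusal at the second. For example, suppose that in (4.1) every unit is absent ($R_s=0$) with the same probability. If uninfected units are more likely to refuse ($R_2=-1$) after an absence than after either other response, then $q_{-1}>q_1$.

## 5. Numerical illustration

We use an artificial population whose missing proportions are close to those of the 2006 Malawi survey. Let $T=3$ and $(\pi_1,\pi_2,\pi_3)=(0.07,0.08,0.09)$, with no deaths. Given the outcomes, let the $R_s$ be independent with the following probabilities.

| | $R_s=1$ | $R_s=0$ | $R_s=-1$ |
|---|---|---|---|
| $Y_s=0$ | 0.63 | 0.30 | 0.07 |
| $Y_s=1$ | 0.42 | 0.30 | 0.28 |

Infected units refuse four times as often as uninfected units, and Assumption 1 holds at every time point. The bounds (2.1) for $\pi_2$ are $[0.060,0.115]$.

In Theorem 1, we have $[\underline\theta_0,\overline\theta_0]=[0.07,0.09]$ and $[\phi(\underline\theta_{-1}),\phi(\overline\theta_{-1})]=[0.076,0.081]$. The sharp bounds under the first-order model are therefore $[0.076,0.081]$, a reduction in width of 91%. In this population $q_1=q_{-1}$, so adding Assumption 4 does not give point identification. If we assume only a second-order chain, with $\mathcal T=\{2\}$, the bounds return to $[0.060,0.115]$.

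## 6. Discussion

For study design, our results suggest approaching nonrespondents again, and also revisiting units that have already tested positive. A second test of a known positive says nothing new about that unit's status. However, whether the unit agrees to it supplies the denominators of the upper bound in Theorem 1.

The Markov assumption is substantive. It can fail if units have a persistent unobserved tendency to refuse, or if knowledge of an old result affects later response. Theorem 2 allows one to check the assumption and to put observed history into the state.

The lower bounds in Theorems 3(b) and 4 are proved at first-order laws, which belong to the model of every order. We do not claim them at every law of higher order. Theorems 1 and 2 allow deaths, whereas the later results do not. Finally, we have studied identification rather than estimation. The bounds in Theorem 1 have the form of maxima and minima treated in Section 4 of Jiang and Ding (2018). Estimation based on Corollary 1 will be imprecise when $q_1$ is close to $q_{-1}$.

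## Supplementary material

Throughout, a prime marks a quantity computed under another candidate law.

### S1. Proof of Theorem 2

We begin with a calculation for any first-order chain satisfying Assumption 2. Suppose that, at some $s\le T-1$,

$$
\operatorname{pr}(H_s=h,Y_s=0)=U_s(h)x_s(w)\quad\text{for all }h.\tag{S.1}
$$

Because $Y_{s+1}=0$ implies $Y_s=0$, the Markov property gives

$$
\operatorname{pr}\{H_{s+1}=(h,w'),Y_{s+1}=0\}=U_s(h)a_s(w,w').\tag{S.2}
$$

If $y_s(w)>0$, splitting according to $Y_s$ gives

$$
\begin{aligned}
\operatorname{pr}\{H_{s+1}=(h,w')\}
&=U_s(h)\{p_s(w,w')-b_s(w,w')\}+\{\operatorname{pr}(H_s=h)-U_s(h)x_s(w)\}\frac{b_s(w,w')}{y_s(w)}\\
&=U_s(h)p_s(w,w')+D_s(h)\frac{b_s(w,w')}{y_s(w)}.
\end{aligned}\tag{S.3}
$$

If $y_s(w)=0$, then (S.1) gives $D_s(h)=0$, and (S.3) holds with the last term omitted.

*Necessity.* Take a compatible law. Conditions (L1) and (L2) are immediate. The event $\mathcal N_s$ implies $Y_s=0$ and is determined by $W_s,\ldots,W_T$. Therefore, for an open state with $2\le s\le T-1$, the return condition and the Markov property give $x_s(w)>0$ and

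$$
U_s(h)=\operatorname{pr}(H_s=h\mid W_s=w,Y_s=0).
$$

This proves (S.1), which is trivial for closed states and for $s=1$. Summing (S.1) over all but the last two coordinates gives (L3).

Comparing (S.2) with (S.1) at $s+1$ and using (L3) gives (2.2) for open $w'$. For closed $w'$, both sides of (2.2) vanish. Finally, (S.3) gives (2.3) and (L4).

*Sufficiency.* Take a solution. Assign masses $a_s$, $n_s$ and $b_s$ to the transitions $(0,w)\to(0,w')$, $(0,w)\to(1,w')$ and $(1,w)\to(1,w')$, respectively. By (L1), these distributions of consecutive pairs have matching marginals. They define a unique first-order chain $\operatorname{pr}'$, which satisfies Assumption 2. By (L2), its outcomes agree with the recorded tests and deaths.

We show by induction that $H_s$ has its observed distribution under $\operatorname{pr}'$ and, for $s\le T-1$, that $\operatorname{pr}'$ satisfies (S.1). Both statements hold at $s=1$. If they hold at $s$, then (S.2) and (S.3) apply to $\operatorname{pr}'$.

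For $s\le T-2$, (S.2), (L3) and (2.2) give (S.1) at $s+1$. The right sides of (S.3) and (2.3) agree, by (L4) if $w$ is informative and because $D_s(h)=0$ otherwise. Hence $H_{s+1}$ has its observed distribution, which completes the induction.

The correspondence is one-to-one because consecutive pair distributions determine a first-order chain. $\square$

### S2. A relabeling lemma and the proof of Theorem 1

Let $W_s=O_s$, with anchored types, and suppose that a compatible first-order law exists. For $2\le s\le T-1$, each missing type $r$ is open. It is also informative, because a history of positive probability ending in $(\mathsf P,r)$ has $U_s=0$ and $D_s>0$.

For such $s$ and any $w\ne\mathsf N$, the vector $v_s(\cdot\mid w)$ is the law of $O_{s+1}$ given $O_s=w$ and $Y_s=1$, under every compatible law. It puts no mass on $\mathsf N$. Similarly, for open $w$, the vector $u_{s-1}(\cdot\mid w)$ is a probability distribution on open states.

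**Lemma S1.** *Take a solution of (L1)–(L4), a time $2\le s\le T-1$, a missing type $r$ and a real number $\delta$. Subtract $\delta$ from $x_s(r)$, subtract $\delta u_{s-1}(w\mid r)$ from each $a_{s-1}(w,r)$, and add $\delta v_s(w'\mid r)$ to each $b_s(r,w')$. The result is a solution provided that*

$$
n_{s-1}(w,r)+\delta u_{s-1}(w\mid r)\ge0,\qquad n_s(r,w')-\delta v_s(w'\mid r)\ge0\qquad\text{for all }w,w'.\tag{S.4}
$$

*Proof.* The equalities are preserved because $u_{s-1}(\cdot\mid r)$ and $v_s(\cdot\mid r)$ sum to one. The expressions in (S.4) are the new values of the only entries of $n$ that change. The new $x_s(r)=\sum_{w'}(a_s+n_s)(r,w')$ and $y_s(r)=\sum_w(b_{s-1}+n_{s-1})(w,r)$ are therefore nonnegative. By (L3) and (L4), so are the changed entries of $a$ and $b$. $\square$

The values of $\delta$ allowed by (S.4) form a compact interval containing zero.

*Proof of Theorem 1.* Let $\theta_r=\operatorname{pr}(Y_t=1\mid R_t=r)$. Assumption 1 is equivalent to $\theta_0=\phi(\theta_{-1})$, and the common value is then $\pi_t$. It therefore suffices to show that, without Assumption 1, the compatible pairs $(\theta_0,\theta_{-1})$ form the rectangle $\prod_r[\underline\theta_r,\overline\theta_r]$.

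Under any compatible law, the denominator in $\overline\theta_r$ equals $\operatorname{pr}(O_{>t}=f\mid R_t=r,Y_t=1)$. Thus each ratio is at least $\theta_r$, with equality if no unit with $R_t=r$ and $Y_t=0$ has future $f$. Likewise, each ratio in $\underline\theta_r$ is at least $1-\theta_r$, with equality if no unit with $R_t=r$ and $Y_t=1$ has past $h$. So every compatible pair lies in the rectangle.

For the converse, start from any solution and modify it in two stages.

First, for both missing types $r$, move all of $a_{T-1}(\cdot,r)$ into $n_{T-1}(\cdot,r)$, making $x_T(r)=0$. This is allowed because (L3) does not restrict $a_{T-1}$. Then, for $s=T-1,\ldots,t+1$ in that order, apply Lemma S1 to each missing type with the largest allowed $\delta$. A step at time $s$ changes only $n_{s-1}$ and $n_s$. Consequently, at the end, every state $w\ne\mathsf N$ at a time $t<s<T$ has a successor $w'\neq\mathsf N$ with

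$$
v_s(w'\mid w)>0,\qquad n_s(w,w')=0.
$$

For closed states this is automatic, since $x_s(w)=0$.

Second, for both missing types, move all of $b_1(r,\cdot)$ into $n_1(r,\cdot)$, making $y_1(r)=0$. This is allowed because these states are open and $D_1=0$. Then, for $s=2,\ldots,t-1$ in that order, apply Lemma S1 to each missing type with the smallest allowed $\delta$. Every open state $w'$ at a time $1<s<t$ now has an open predecessor $w$ with

$$
u_{s-1}(w\mid w')>0,\qquad n_{s-1}(w,w')=0.
$$

For $w'=\mathsf N$ this is automatic. The first stage changes only $n_t,\ldots,n_{T-1}$ and the second only $n_1,\ldots,n_{t-1}$, so they do not interfere.

Now apply Lemma S1 at $(t,r)$. At the largest allowed $\delta$, the state $r$ also has a successor of the above kind. Following such successors to time $T$ gives a future $f$. Its denominator in $\overline\theta_r$ is a product of positive values of $v$. Along this path $n$ vanishes at every step, and $x_T$ vanishes at the end. No unit with $Y_t=0$ can follow it, so $\theta_r$ equals the ratio at $f$. Together with $\theta_r\le\overline\theta_r$, this gives $\theta_r=\overline\theta_r$.

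At the smallest allowed $\delta$, following predecessors gives a past $h$ whose denominator is positive by (2.2). Along this path $n$ vanishes, and $y_1$ vanishes at the start. No unit with $Y_t=1$ has this past, so $\theta_r=\underline\theta_r$.

Intermediate values of $\delta$ give all intermediate values of $\theta_r$. The two types involve disjoint entries in (S.4), so they can be adjusted independently. $\square$

### S3. Proofs of Theorems 3 and 4

*Proof of Theorem 3(a).* Suppose that $t+k\le T$. Let $I=\{t,\ldots,t+k-1\}$, and for a response pattern $\mathbf r$ on $I$ put

$$
Q(\mathbf r)=\operatorname{pr}(R_{t+k}=1\mid O_{t-1}=\mathsf P,R_I=\mathbf r).
$$

By Condition P, this is well defined and at least $\eta$. The event $Y_t=1$ fixes all outcomes on $I$. Hence every compatible law of order $k$ has $\operatorname{pr}'(R_{t+k}=1\mid Y_t=1,R_I=\mathbf r)=Q(\mathbf r)$. Using this for both $\operatorname{pr}'$ and the true law,

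$$
\begin{aligned}
\operatorname{pr}'(Y_t=1,R_I=\mathbf r)&\le\frac{\operatorname{pr}(R_I=\mathbf r,O_{t+k}=\mathsf P)}{Q(\mathbf r)}\\
&\le\operatorname{pr}(Y_t=1,R_I=\mathbf r)+\eta^{-1}\operatorname{pr}(Y_t=0,Y_{t+k}=1,R_I=\mathbf r).
\end{aligned}
$$

Summing over $\mathbf r$ proves the upper bound.

If $t-k\ge1$, let $I=\{t-k+1,\ldots,t\}$. The event $Y_t=0$ fixes all outcomes on $I$, so

$$
\operatorname{pr}'(R_{t-k}=1\mid Y_t=0,R_I=\mathbf r)=\operatorname{pr}(R_{t-k}=1\mid R_I=\mathbf r,O_{t+1}=\mathsf N)\ge\eta.
$$

Dividing $\operatorname{pr}(O_{t-k}=\mathsf N,R_I=\mathbf r)$ by this probability gives, in the same way,

$$
\operatorname{pr}'(Y_t=0,R_I=\mathbf r)\le\operatorname{pr}(Y_t=0,R_I=\mathbf r)+\eta^{-1}\operatorname{pr}(Y_{t-k}=0,Y_t=1,R_I=\mathbf r).
$$

Summing proves the lower bound. $\square$

For later use, the two termwise inequalities with $k=1$ give

$$
|x'_t(r)-x_t(r)|\le\eta^{-1}\max(\iota_t,\iota_{t+1})\qquad(r=0,-1).\tag{S.5}
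$$

*Proof of Theorem 3(b).* The bounds (2.1) remain valid, so we only need to attain them. Write $Z_s=(Y_s,R_s)$.

Suppose that $t+k>T$. In each group $G$,

$$
\operatorname{pr}(Y_t=1\mid G)=\pi_t\le\mathrm{UB}^{\rm JD}_t\le1-\operatorname{pr}(\mathcal N_t\mid G).
$$

Among units with $Y_t=0$ that are outside $\mathcal N_t$, select at random a fraction depending only on $G$, and set their outcomes at times $t,\ldots,T$ to one. Choose the fractions so that both groups have prevalence $\mathrm{UB}^{\rm JD}_t$. The observed data are unchanged, and Assumptions 1 and 2 hold.

The new $Z_{\ge t}$ is a randomized function of the old $Z_{\ge t}$. It is therefore independent of $Z_{<t-1}$ given $Z_{t-1}$. For $s\ge t$, the new law of $Z_s$ given its past depends only on $Z_{t-1},\ldots,Z_{s-1}$, which are at most $T-t+1\le k$ states. For $s<t$ it is of first order. Thus Assumption 3($k$) holds.

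Suppose next that $t\le k$. Among units with $Y_t=1$ that are outside $\mathcal P_t$, select fractions depending on $G$, and set their outcomes at times $1,\ldots,t$ to zero. Choose the fractions so that both groups have prevalence $\mathrm{LB}^{\rm JD}_t$. Again the observed data and Assumptions 1 and 2 are preserved.

The new $Z_{\le t}$ is a randomized function of the old $Z_{\le t}$, so the transitions into times $s\ge t+2$ remain of first order. Every time $s\le t+1$ has at most $k$ predecessors. Thus Assumption 3($k$) holds. $\square$

*Proof of Theorem 4.* Condition P gives

$$
n_s(w,w')\ge\eta^2\iota_{s+1}\qquad(w\ne\mathsf P,\ w'\ne\mathsf N).\tag{S.6}
$$

Let $-\eta^2\iota_t\le\varepsilon\le\eta^2\iota_{t+1}$. Apply Lemma S1 to the true law at time $t$, with $\delta=\varepsilon\operatorname{pr}(R_t=0)$ for type $0$ and $\delta=\varepsilon\operatorname{pr}(R_t=\pm1)$ for type $-1$. Since $u_{t-1}(\mathsf P\mid r)=v_t(\mathsf N\mid r)=0$, (S.6) implies (S.4).

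The prevalence changes by $\varepsilon$ in both groups $G$, and the law of $(Y_s,R_s)$ is unchanged for $s\ne t$. Assumption 1 is therefore preserved wherever it held. The new law is of first order, so it satisfies Assumption 3($k$) for every $k$. The upper bound on the width is Theorem 3(a). $\square$

### S4. Proofs of Theorem 5 and Corollary 1

In the arguments of $x_s$ and $a_s$, we identify the state $\mathsf N$ with $r=1$.

*Proof of Theorem 5.*

**Step 1: the form of a compatible law.** Let $\operatorname{pr}'$ be compatible, and put $g(r)=x'_m(r)/x_m(r)$. For $s\le m$, the law of $R_s$ given $R_m$ and $Y_m=0$ is the same under $\operatorname{pr}$ and $\operatorname{pr}'$. Indeed, it equals the observed law given $R_m$ and $O_T=\mathsf N$. Hence

$$
\operatorname{pr}'(R_s=r,Y_m=0)=\operatorname{pr}(R_s=r,Y_m=0)\,(B_sg)(r).
$$

By (4.1), under either law, $R_s$ has the same distribution given $Y_m=0$ as given $Y_s=0$. So $x'_s(r)$ is proportional to $x_s(r)(B_sg)(r)$. Since $x_s(1)$ is observed,

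$$
x'_s(r)=c_s(r)x_s(r),\qquad c_s(r)=\frac{(B_sg)(r)}{(B_sg)(1)}.\tag{$*$}
$$

We also have $\sum_rx_s(r)(B_sg)(r)=(1-\pi_s)\,\mu\cdot g$. For any law that has the observed distribution and satisfies $(*)$, it follows that

$$
\pi'_s-\pi_s=(1-\pi_s)\frac{d_{s,1}\cdot g}{(B_sg)(1)}.\tag{$**$}
$$

For $s\in\mathcal T$ with $s\le m$, Assumption 1 reads $x'_s(0)=\operatorname{pr}(R_s=0)(1-\pi'_s)$. Because the true law satisfies it, it holds for such a law if and only if $d_{s,0}\cdot g=0$.

**Step 2: the upper bound.** In Step 1, $g\ge0$ and $g(1)=1$, so $(B_tg)(1)\ge B_t(1,1)\ge\eta$. The vector $g-\mathbf 1$ is orthogonal to every $d_{s,0}$ in the definition of $\Delta_t$, and $d_{t,1}\cdot\mathbf 1=0$. Therefore

$$
|d_{t,1}\cdot g|\le\Delta_t\|g-\mathbf 1\|_\infty.
$$

By (S.5) at time $m$ and $x_m(r)\ge\eta/2$, we have $\|g-\mathbf 1\|_\infty\le2\eta^{-2}\max(\iota_m,\iota_T)$. Now $(**)$ gives $|\pi'_t-\pi_t|\le2\eta^{-3}\Delta_t\max(\iota_m,\iota_T)$. The width is at most twice this quantity.

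**Step 3: constructing two alternative laws.** Let $\varepsilon=\eta^2\min_s\iota_s/6$, so that $\varepsilon\le1/3$. By duality of the $\ell_1$ and $\ell_\infty$ norms, there is a vector $z$ with

$$
\|z\|_\infty\le1,\qquad d_{t,1}\cdot z=\Delta_t,\qquad d_{s,0}\cdot z=0\quad(s\in\mathcal T,\ s\le m).
$$

Take $g=\mathbf 1\pm\varepsilon z$. Define $x'_s$ by $(*)$ for $s\le m$, and let $x'_T=x_T$. Put $\mu'(r)=\mu(r)g(r)/(\mu\cdot g)$ and

$$
\begin{aligned}
a'_s(r,r')&=c_{s+1}(r')a_s(r,r')&&(s<m),\\
a'_m(r,-1)&=a_m(r,-1)+(1-\pi_T)\{\mu'(r)-\mu(r)\},\\
b'_s(r,w')&=b_s(r,w')\,y'_s(r)/y_s(r)&&(s\le m;\ r=0,-1).
\end{aligned}
$$

Leave all other entries unchanged. Since $c_s(1)=1$ and $\mu'-\mu$ sums to zero, all equalities in (L1)–(L4) hold.

We next check nonnegativity. Both $|c_s(r)-1|$ and $|\mu'(r)-\mu(r)|$ are at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon$. So every entry of $y$, $a$ and $b$ moves by at most $3\varepsilon$. For missing types, $y_s(r)\ge\eta\pi_1\ge3\varepsilon$, which gives $b'\ge0$. Also $a_m(r,-1)\ge\eta^2/2\ge3\varepsilon$, which gives $a'\ge0$. The entries of $n$ that change are covered by (S.6), so they are at least $6\varepsilon$ before the change. Hence $n'\ge0$.

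By Theorem 2, we have constructed a first-order law satisfying Assumption 2 and having the observed distribution.

**Step 4: the remaining assumptions and the lower bound.** Assumption 4 requires $\sum_{r'}a'_s(r,r')$ to be proportional to $x'_s(r)$ as $r$ varies. For $s<m$,

$$
a_s(r,r')=\frac{1-\pi_{s+1}}{1-\pi_s}\,x_s(r)A_s(r,r').
$$

Since $A_sB_{s+1}=B_s$, the sum is proportional to $x_s(r)(B_sg)(r)$, as required. For $s=m$, the sum equals $(1-\pi_T)\mu'(r)$, which is proportional to $x'_m(r)$.

Assumption 1 holds at $s\in\mathcal T$ with $s\le m$ by Step 1. If $T\in\mathcal T$, it holds there because $x'_T=x_T$. Thus both choices of sign give compatible laws.

By $(**)$, they move $\pi_t$ in opposite directions. Since $1-\pi_t\ge1/2$ and $(B_tg)(1)\le4/3$, each moves it by at least $3\varepsilon\Delta_t/8$. Hence

$$
\omega_t\ge\frac{3\varepsilon\Delta_t}{4}=\frac{\eta^2}{8}\Delta_t\min_s\iota_s.
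$$

**Step 5: the bound on $\Delta_t$.** We have $d_{t,1}=(e_1-\mu_t)A_t\cdots A_{m-1}$, where $\mu_t$ is the law of $R_t$ given $Y_t=0$. All entries of $A_s$ are at least $\eta$. Subtracting $\eta$ from every entry leaves a nonnegative matrix with row sums $1-3\eta$, which acts in the same way on row vectors that sum to zero. This standard contraction argument gives

$$
\Delta_t\le\|d_{t,1}\|_1\le2(1-3\eta)^{m-t}.\qquad\square
$$

For Example 1 and Corollary 1, we use the identity

$$
\min_\xi\|e_1-\mu-\xi(e_0-\mu)\|_1=\frac{2\mu(-1)}{\mu(1)+\mu(-1)}.\tag{S.7}
$$

By duality, its left side is the maximum of $z(1)-\mu\cdot z$ subject to $\|z\|_\infty\le1$ and $z(0)=\mu\cdot z$. Under the latter constraint, $z(0)$ is a weighted average of $z(1)$ and $z(-1)$, and the objective equals $\mu(-1)\{z(1)-z(-1)\}/\{\mu(1)+\mu(-1)\}$. Taking $z(1)=1$ and $z(-1)=-1$ proves (S.7).

*Proof of Corollary 1.* Under any compatible law, the Markov property gives $q_r=\operatorname{pr}(R_1=0\mid R_2=r,Y_2=0)$. Assumption 4 and Assumption 1 at time 1 give $\operatorname{pr}(R_1=0\mid Y_2=0)=\gamma_1$. Thus

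$$
\sum_rq_rx_2(r)=\gamma_1(1-\pi_2).
$$

We have $x_2(1)=\operatorname{pr}(O_2=\mathsf N)$. Assumption 1 at time 2 gives $x_2(0)=\gamma_2(1-\pi_2)$ and $x_2(-1)=(1-\gamma_2)(1-\pi_2)-x_2(1)$. Substitution yields

$$
(1-\pi_2)\{\gamma_1-\gamma_2q_0-(1-\gamma_2)q_{-1}\}=(q_1-q_{-1})\operatorname{pr}(O_2=\mathsf N).
$$

If $q_1\ne q_{-1}$, the right side is nonzero, and the formula follows.

If $q_1=q_{-1}$, Bayes' rule gives $d_{1,0}(r)=\mu(r)(q_r/\gamma_1-1)$. Its entries at $r=\pm1$ are proportional to those of $d_{2,0}=e_0-\mu$, and both vectors sum to zero. So $d_{1,0}$ is a multiple of $d_{2,0}$. By (S.7), $\Delta_2>0$, and Theorem 5 gives $\omega_2>0$. $\square$
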